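\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
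\newcommand{\wh}{\widehat}
\DeclareMathOperator{\avg}{avg}

\title{Censored Linear Dynamics with a Hidden State:\\ An Efficient Algorithm and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A censored sensor reports a value only when it lies in some set, and this set may move in response to the system being observed. \citet{plevrakis} showed how to learn a linear dynamical system from such data when every successful measurement reveals the entire state. That work left open three cases in which part of the state stays hidden: autoregressions of order $p$, partially observed systems, and censoring of individual coordinates.

We give one polynomial-time algorithm for all three. It allows any number of sensors of bounded dimension, each censored by arbitrary, adaptively chosen sets that leave a constant probability of observation. From a trajectory of length $T$ it recovers the autocovariances of the output with error $T^{-1/8+o(1)}$, and the system parameters follow by linear algebra. We prove that the exponent $1/8$ is optimal, already for two scalar sensors censored by intervals. We also prove that no polynomial sample complexity is possible without a bound on the dimension of a sensor.

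The algorithm replaces each censored reading by a number that is nearly unbiased for it, using no model of the dynamics. This number is the rescaled residual of a kernel ridge regression on the observable set, with the noise density as the kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear dynamical system (LDS) turns a noise sequence $(w_t)_t$ into outputs $(y_t)_t$ through a state $x_t$:
\begin{align}\label{eq:lds}
x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+Dw_t .
\end{align}
We want to learn such a system from one trajectory of \emph{censored} outputs. The output is divided among sensors, and sensor $i$ reports its reading $y_{t,i}$ only if that reading lies in an \emph{observable set} $S_{t,i}$. The sets can be adaptive: a camera follows its target, an instrument changes its range, an obstacle moves. Censored time series have been studied since at least \citet{zeger}. The classical tools, such as imputation \citep{park} and the Tobit Kalman filter \citep{allik}, come without finite-sample guarantees for identification.

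The first efficient algorithm is due to \citet{plevrakis}. It treats the case where the output is the state itself, seen either completely or not at all, and it learns from consecutive observed states. Its reach ends when the state is hidden. Suppose that every reading survives with probability $1/2$. The state of an order-$p$ autoregression, VAR$(p)$, is then seen once in $2^p$ steps. If the $d$ coordinates of a state are censored separately, it is seen once in $2^d$ steps. In a partially observed system it is never seen. These three settings are the open problems with which that paper closes.

In this work we treat all three, keeping the arbitrary, adaptive sets and the oracle access of the original model. Each sensor has bounded dimension and a known noise level. The number of sensors and the dimension of the state are unrestricted. Informally, our other assumptions are as follows (Section \ref{sec:model} has the details).
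\begin{description}
\item[Assumption 1:] We know an upper bound on the variance of the outputs.
\item[Assumption 2:] At most steps, given the past, each sensor has a constant probability of reporting.
\item[Assumption 3:] The system is stable. This is needed only to pass from time averages to expectations.
\end{description}
The output is a Gaussian process, so its law is determined by the autocovariances $R_k=\Ex[y_{t+k}y_t^\top]$. We find the optimal exponent for estimating them. The table lists errors up to factors $T^{o(1)}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Optimal error & Reference\\
\midrule
A reading reveals the whole state & $T^{-1/2}$ & \citet{plevrakis}\\
Hidden state, sets contain a fixed core & $T^{-1/2}$ & Proposition \ref{prop:core}\\
Hidden state, earlier reading uncensored & $T^{-1/4}$ & Theorems \ref{thm:main}, \ref{thm:lower}\\
Hidden state, general adaptive sets & $T^{-1/8}$ & Theorems \ref{thm:main}, \ref{thm:lower}\\
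The same, with sensors of unbounded dimension & not polynomial & Theorem \ref{thm:dim}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Learning Linear Dynamics.} Without censoring, both fully observed systems \citep{simchowitz} and partially observed ones \citep{oymak,tsiamis,bakshi} can be learned at rate $T^{-1/2}$. Thus neither a hidden state nor adaptive censoring slows down estimation by itself. Our lower bound shows that their combination does.

\paragraph{Censored and Truncated Statistics.} For independent data, \citet{dgtz18,dgtz19} gave efficient algorithms for truncated Gaussians and truncated regression. \citet{bhattacharyya} handled coordinates censored by fixed sets, by running the first of these algorithms on every pair of coordinates. Their idea carries over to an LDS when the sets contain a fixed core, and we record this in Proposition \ref{prop:core}. Adaptive sets call for a different method.

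\subsection*{Our Contributions}

\paragraph{Our algorithm.} Let $y\sim\mN(m,I)$ be censored to a set $S$, with $m$ unknown. From this single observation we compute an estimate of $y$ with bias $\eta^{1-o(1)}$ and standard deviation $O(1/\eta)$, for any chosen $\eta$. The guarantee holds for every $m$ in a bounded range that gives $S$ constant mass. It therefore does not matter how $S$ was chosen, or what its choice says about $m$. We apply this to every reading separately and average products of the results. No run of consecutive observations is needed.

\paragraph{Matching lower bounds.} The resulting sample complexity is $\eps^{-8-o(1)}$, and no estimator can lower the exponent. We construct a rule for placing a frame that shrinks a perturbation of size $\theta$ in the law of the hidden mean to one of size about $\theta^2$ in the data. Two frames used one after the other shrink a correlation $\theta$ to about $\theta^4$, and detecting this takes about $\theta^{-8}$ samples.

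\paragraph{Technical contributions and insights.} The upper bound uses the Gaussian density both as the law of the noise and as a reproducing kernel. Ridge regression then makes the bias small when the mean lies in $S$, and a Remez inequality extends this to all means under which $S$ is likely. The lower bound rests on an approximate solution of a transport equation, which changes the position of the frame without changing the law of the hidden mean.

\subsection{Further Related Work}

\paragraph{Missing and saturated observations.} When entries are missing independently of their values, moments can be corrected by reweighting \citep{loh}; see \citet{ruwan} for recent results on LDSs. \citet{zhang} identify systems with saturated outputs and observed regressors. Another line of work considers independent samples truncated to a fixed but unknown set \citep{ktz,kouridakis,vari}.

\paragraph{Balancing weights and extrapolation.} Our imputation rule is a form of kernel balancing weight \citep{huang,singh}, and its trade of bias against variance resembles the local inverses of \citet{moitra}. Taylor approximation was combined with polynomial anti-concentration to extrapolate truncated densities by \citet{dktz}; see also \citet{demanet}. Our lower bounds draw on moment matching, as in \citet{cai}, and on the behavior of a sparse Gaussian mixture at its detection threshold \citep{ingster}.

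\section{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $|E|$ for the volume of a set, and $\|X\|_r=(\Ex|X|^r)^{1/r}$ for a random variable. The standard Gaussian density is $\phi$, and $\mN(m,I;S)$ is the mass of $S$ under $\mN(m,I)$, called the survival probability.

The parameters $\alpha$ and $b$ of the next section are constants. The letter $c$ denotes a positive number that depends only on them and may change from line to line. For $\eta\le1/20$, an upper bound $\eta^{a-o(1)}$ stands for
\[
\eta^a\exp\left(\frac{c\log(1/\eta)}{\log\log(1/\eta)}\right).
\]
Running times count oracle calls and operations on real numbers, including $\exp$ and $\mathrm{erf}$.

\section{Censored Dynamics with a Hidden State: Model and Main Theorems}\label{sec:model}

We consider \eqref{eq:lds} for $t=1,\dots,T$, with $x_t\in\R^d$, $y_t\in\R^q$ and i.i.d.\ $w_t\sim\mN(0,I)$. The initial state is a centered Gaussian, possibly zero. The four matrices are unknown, except that $DD^\top=I$. Thus $y_t=m_t+e_t$, where $m_t=Cx_t$ is the \emph{hidden mean} and $e_t\sim\mN(0,I)$.

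The $q$ coordinates are partitioned into sensors of dimension at most $b$. At time $t$ the learner receives a membership oracle for each measurable set $S_{t,i}$, and sees $y_{t,i}$ exactly when $y_{t,i}\in S_{t,i}$. Let $\mF_t$ be generated by $x_1$, by $w_1,\dots,w_{t-1}$, and by all sets up to and including time $t$. We require that $w_t$ be independent of $\mF_t$. Apart from this, the rule that chooses the sets is arbitrary and unknown. As in \citet{plevrakis}, it may depend on the state. The three open problems are special cases:
\begin{enumerate}
\item \textbf{VAR$(p)$.} For $y_t=\sum_{l=1}^pA_ly_{t-l}+w_t$, take $x_t=(y_{t-1},\dots,y_{t-p})$.
\item \textbf{Partial observations.} For $y_t=Cx_t+v_t$ with standard sensor noise, include $v_t$ in $w_t$. For a noiseless view $y_t=C_0x_{t+1}$ with $C_0C_0^\top=I$ and $B=I$, take $C=C_0A$ and $D=C_0$.
\item \textbf{Coordinate-level censoring.} Take $b=1$, in either of the above.
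\end{enumerate}

\begin{assumption}\label{ass:scale}
For a known $s\ge1$, every coordinate of every $y_t$ has variance at most $s^2$.
\end{assumption}

\begin{assumption}\label{ass:survival}
For a constant $\alpha\in(0,1)$ and a known $L\ge0$, every sensor $i$ satisfies
\[
\Ex\,\#\{t\le T:\ \mN(m_{t,i},I;S_{t,i})<\alpha\}\le L .
\]
\end{assumption}

\begin{example}
Assumption \ref{ass:survival} holds with $L=0$ for a frame of fixed size that stays within a bounded distance of $m_{t,i}$. It also holds with $L=0$ if the view is blocked by obstacles of bounded total volume, however they move.
\end{example}

Our main theorem compares the learner with someone who sees the whole uncensored output and computes $\overline R_k=\frac1{T-k}\sum_{t\le T-k}y_{t+k}y_t^\top$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:scale} and \ref{ass:survival} hold, and suppose that $\eps:=\big((L+\sqrt T)/T\big)^{1/4}\le1/20$. Algorithm \ref{alg:main} runs in time $\poly(T,q,s)$. For every lag $0\le k\le\sqrt T$ and all coordinates $a,a'$, its output satisfies
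\[
\Ex\big|(\wh R_k-\overline R_k)_{aa'}\big|\le s^{b+2}\,\eps^{1-o(1)} .
\]
If $k\ge1$ and the sensor containing $a'$ is known to be uncensored, the bound improves to $s^{b+2}\eps^{2-o(1)}$. For $L\le\sqrt T$ these bounds are $s^{b+2}T^{-1/8+o(1)}$ and $s^{b+2}T^{-1/4+o(1)}$.
\end{theorem}

Given $s$, the error does not depend on the state dimension, the number of sensors, the lag or the mixing time. To recover the system we add stability.

\begin{assumption}\label{ass:stable}
The spectral radius $\rho(A)$ is less than one, and $x_1$ has the stationary law. We let $\tau\ge1$ be such that all entries of $R_k$ are at most $s^2e^{1-|k|/\tau}$ in absolute value.
\end{assumption}

For diagonalizable $A$, one can take $\tau=1/(1-\rho(A))$ up to logarithmic factors.

\begin{corollary}\label{cor:params}
Let Assumptions \ref{ass:scale}--\ref{ass:stable} hold with $L\le\sqrt T$, and let $T$ exceed a constant. Then for $0\le k\le\sqrt T$,
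\begin{align}\label{eq:population}
\Ex\big|(\wh R_k-R_k)_{aa'}\big|\le s^{b+2}T^{-1/8+o(1)}+cs^2\sqrt{\tau/T}.
\end{align}
For any fixed $\gamma>0$ and any $\delta\in(0,1)$, the following can be done in polynomial time with probability $99\%$.
\begin{enumerate}
\item[(a)] For a VAR$(p)$ model with $T\ge\poly(p,q,s,\tau,\sum_l\|A_l\|)\,\delta^{-8-\gamma}$, estimate every $A_l$ within $\delta$ in Frobenius norm.
\item[(b)] For a system of known order $d$, suppose that the Hankel matrix $H=[R_{l+l'-1}]_{l,l'=1}^d$ has $d$-th singular value $\sigma>0$. If $T\ge\poly(d,q,s,\tau,1/\sigma)\,\delta^{-8-\gamma}$, estimate $(PAP^{-1},CP^{-1})$ within $\delta$ in Frobenius norm, for some invertible $P$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:params}. The next theorem shows that both exponents in Theorem \ref{thm:main}, and the one in \eqref{eq:population}, are optimal. Call two instances \emph{indistinguishable} if the laws of the learner's data are within $0.01$ in total variation, even when the data include a complete description of every set.

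\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$. For all small enough $\theta>0$ there are two instances with $(R_1)_{21}=0$ and $(R_1)_{21}=\theta$ that are indistinguishable for $T\le\theta^{-8+\gamma}$. They have $d=3$ and two scalar sensors, all their sets are intervals of length $2$, and they satisfy Assumptions \ref{ass:scale}--\ref{ass:stable} with $s^2=2$, $\alpha=0.4$, $L=0$ and $\tau=1$. With the first sensor uncensored, the same holds for $T\le\theta^{-4+\gamma}$.
\end{theorem}

Some bound on the dimension of a sensor is also necessary.

\begin{theorem}\label{thm:dim}
Fix $K\ge1$. For all small enough $\theta>0$ there are two instances with $(R_1)_{21}=0$ and $(R_1)_{21}=\theta$ that are indistinguishable for $T\le\theta^{-K}$. They have $b,d,q=O_K(\log(1/\theta))$ and satisfy Assumptions \ref{ass:scale}--\ref{ass:stable} with $s=O_K(1)$, $\alpha=0.4$, $L=0$ and $\tau=1$. Hence no estimator has sample complexity $\poly(b,d,q,s,1/\theta)$.
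\end{theorem}

\begin{remark}
\citet{plevrakis} needs a constant survival probability only at steps that follow an observed step. This is too weak for a hidden state. Take $y_t=\pm\frac12y_{t-p}+w_t$ and hide every second block of $p$ steps. Half of the readings are seen, and the weaker condition fails on only a $1/(2p)$ fraction of steps. Yet negating the hidden blocks exchanges the two models, so the sign cannot be learned.
\end{remark}

A saturating sensor can violate Assumption \ref{ass:survival}, because the hidden mean may often be far outside its range. Such a sensor usually has a range on which it always works. This case is easier, and Appendix \ref{app:core} reduces it to known results.

\begin{proposition}\label{prop:core}
Let Assumptions \ref{ass:scale} and \ref{ass:stable} hold with $\tau$ known. Allow sensors of any dimension and any unknown $DD^\top\succeq I$. Suppose that $S_{t,i}\supseteq S_i$ for fixed sets $S_i$ given by oracles, and that $\PP[y_{t+k,i}\in S_i,\ y_{t,j}\in S_j]\ge\alpha$ for all $i,j$ and $0\le k\le h$. Then $\poly(q,s,\tau,h)\cdot\widetilde O(\delta^{-2})$ steps and polynomial time suffice to estimate all entries of $R_0,\dots,R_h$ within $\delta$, with probability $99\%$.
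\end{proposition}

\section{Censored Readings with Hidden Means}\label{sec:impute}

The core of Theorem \ref{thm:main} concerns a single reading. We are given an oracle for a set $S\subseteq\R^b$, and we see $y=m+e$, with $e\sim\mN(0,I)$, only if $y\in S$. The mean $m$ is unknown, and the next reading will have a different one.

\subsection{Existing Techniques and their Limitations}

The likelihood methods of \citet{dgtz19} and \citet{plevrakis} need $m$ to be a linear function of observed covariates. One could try to integrate $m$ out and regard $(y_{t+k,i},y_{t,j})$ as a truncated Gaussian pair. But the sets depend on the hidden state, so conditioning on them changes the law of the pair in an unknown way. Inverse-probability weighting tolerates such dependence, but it needs every value to have a positive chance of being seen. Here the values outside $S$ have none.

\subsection{Our Approach}

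Suppose that we would like to evaluate $f(y)$. We look for a function $g$ such that
\[
\int_Sg(y)\phi(y-m)\,dy\approx F(m),\qquad F:=\phi*f,
\]
for every $m$ under which $S$ is likely. We then report $g(y)$ if $y$ is seen, and zero otherwise. After restricting $S$ to a large cube $Q$, we find $g$ by ridge regression on random points of $S\cap Q$.

\begin{algorithm}[H]
\KwIn{a censored reading $y$, an oracle for $S$, a cube $Q$, the function $F=\phi*f$, an accuracy $\eta$.}
\lIf{$y$ is censored or $y\notin Q$}{\Return $0$}
Draw $N=\lceil|Q|^2\eta^{-6}\rceil$ fresh uniform points from $Q$. Let $\xi_1,\xi_2,\dots$ be those in $S$.\\
Solve $\big(G+\eta^2\frac N{|Q|}I\big)v=(F(\xi_j))_j$, where $G_{jl}=\phi(\xi_j-\xi_l)$.\\
\Return $z=\eta^{-2}\big(F(y)-\sum_jv_j\phi(y-\xi_j)\big)$
\caption{Impute}\label{alg:impute}
\end{algorithm}

\begin{theorem}\label{thm:impute}
Let $f$ be supported in $Q$, with $\|f\|_{L^2}\le M$, and let $\eta\le1/20$. For every $m$ and $S$, the output of Algorithm \ref{alg:impute} satisfies
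\begin{align}
\Ex\big[(1+\|e\|^2)(z^2+f(y)^2)\big]&\le cM^2/\eta^2,\label{eq:var}\\
\big|\Ex[z-f(y)]\big|+\big\|\Ex[(z-f(y))e]\big\|&\le M\eta^{1-o(1)}+cM\cdot\one\{\mN(m,I;S\cap Q)<\alpha\}.\label{eq:bias}
\end{align}
\end{theorem}

We control the correlation with $e$ because the same noise may also drive later outputs.

\section{Proof of Theorem \ref{thm:impute}}

Let $\mH$ be the reproducing kernel Hilbert space of the kernel $\phi(y-y')$. Write $\phi_y=\phi(\cdot-y)$, so that $r(y)=\langle r,\phi_y\rangle_\mH$ for $r\in\mH$. The $n$-th derivative of $y\mapsto\phi_y$ in a unit direction $v$ has squared norm $\phi(0)(2n-1)!!$. Hence
\begin{align}\label{eq:deriv}
|\partial_v^nr(y)|\le\sqrt{2^nn!}\,\|r\|_\mH\qquad\text{for all }n\ge0\text{ and all }y.
\end{align}
We also use the Remez inequality of \citet{brudnyi}: if $V\subset\R^b$ is a convex body, $E'\subseteq V$ has positive volume, and $P$ is a polynomial of degree at most $n$, then
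\begin{align}\label{eq:remez}
\sup_V|P|\le\big(4b|V|/|E'|\big)^n\sup_{E'}|P| .
\end{align}

\begin{lemma}\label{lem:small}
If $\mN(m,I;E)\ge\alpha$ and $\|r\|_\mH\le1$, then for every $n\ge2$,
\[
|r(m)|+\|\nabla r(m)\|\le c^n\big(\|r\|_{L^2(E)}+1/\sqrt{n!}\big).
\]
\end{lemma}
\begin{proof}
Let $V$ be a ball around $m$, of radius $\rho=\rho(\alpha,b)\ge1$, with $\mN(m,I;V)\ge1-\alpha/2$. Since $\phi\le1$, we have $|E\cap V|\ge\alpha/2$. By Markov's inequality, $|r|\le2\alpha^{-1/2}\|r\|_{L^2(E)}$ on a set $E'\subseteq E\cap V$ of volume at least $\alpha/4$.

Let $P$ be the Taylor polynomial of $r$ at $m$ of degree $n-1$. By \eqref{eq:deriv}, $|r-P|\le(\sqrt2\rho)^n/\sqrt{n!}$ on $V$. This bounds $P$ on $E'$, and \eqref{eq:remez} gives $\sup_V|P|\le c^n(\|r\|_{L^2(E)}+1/\sqrt{n!})$. Finally, $r(m)=P(m)$ and $\nabla r(m)=\nabla P(m)$. Bernstein's inequality on a diameter of $V$ gives $\|\nabla P(m)\|\le n\sup_V|P|$.
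\end{proof}

\paragraph{The estimator in operator form.} By linearity we may take $M=1$. Then $F=\int f(y)\phi_y\,dy$ lies in $\mH$, and $\|F\|_\mH^2=\langle f,\phi*f\rangle_{L^2}\le1$ by Young's inequality. Put $E=S\cap Q$, and define two positive semidefinite operators on $\mH$:
\[
\Sigma=\int_E\phi_y\otimes\phi_y\,dy,\qquad\wh\Sigma=\frac{|Q|}N\sum_j\phi_{\xi_j}\otimes\phi_{\xi_j}.
\]
The second is an average of $N$ independent operators with mean $\Sigma$ and Hilbert--Schmidt norm at most $|Q|$. So $\Delta:=\|\wh\Sigma-\Sigma\|$ satisfies $\Ex\Delta\le|Q|/\sqrt N\le\eta^3$.

Let $g=(\wh\Sigma+\eta^2I)^{-1}F$. Then $\eta^2g=F-\sum_jv_j\phi_{\xi_j}$ with $v_j=\frac{|Q|}Ng(\xi_j)$. Evaluating this identity at the points $\xi_j$ gives the linear system of Algorithm \ref{alg:impute}. Therefore $z=g(y)\one\{y\in E\}$, where $g$ is independent of $y$.

\paragraph{Bound on the variance.} The spectral theorem gives $\|g\|_\mH\le\eta^{-2}$ and $\langle g,\wh\Sigma g\rangle_\mH\le\eta^{-2}$. Hence
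\begin{align}\label{eq:gnorm}
\Ex\|g\|_{L^2(E)}^2=\Ex\langle g,\Sigma g\rangle_\mH\le\eta^{-2}+\eta^{-4}\,\Ex\Delta\le2\eta^{-2}.
\end{align}
Since $(1+\|e\|^2)\phi(e)$ is bounded, \eqref{eq:var} follows.

\paragraph{Bound on the bias.} Given $g$, we have $\Ex[f(y)-z]=(F-\Sigma g)(m)$. Differentiating in $m$ gives $\Ex[(f(y)-z)e]=\nabla(F-\Sigma g)(m)$. We split
\[
F-\Sigma g=r+(\wh\Sigma-\Sigma)g,\qquad r:=\eta^2g .
\]
The second term has $\mH$-norm at most $\Delta/\eta^2$, whose expectation is at most $\eta$. By \eqref{eq:deriv}, it contributes at most $c\eta$. The first term has $\|r\|_\mH\le1$, so it always contributes at most $c$.

Now suppose that $\mN(m,I;E)\ge\alpha$. By \eqref{eq:gnorm}, $\Ex\|r\|_{L^2(E)}\le\sqrt2\,\eta$. Apply Lemma \ref{lem:small} with the least $n$ such that $\sqrt{n!}\ge1/\eta$. This $n$ is $O(\log(1/\eta)/\log\log(1/\eta))$, so the first term contributes at most $3c^n\eta=\eta^{1-o(1)}$. This proves \eqref{eq:bias}.\qed

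\section{The Overall Algorithm and Proof of Theorem \ref{thm:main}}

To estimate the product of two readings we impute them with different accuracies. The earlier one needs bias $\eps$, so its imputation has size $1/\eps$. The bias of the later one is multiplied by this size, so it must be $\eps^2$, at the price of size $1/\eps^2$. The product has variance $\eps^{-6}$, and averaging it to accuracy $\eps$ takes $\eps^{-8}$ steps.

\begin{algorithm}[H]
Let $\bar s=4s\sqrt{\log(1/\eps)}$. For each sensor, let $Q$ be the cube $\{y:\|y\|_\infty\le\bar s\}$.\\
\For{every time $t$ and coordinate $a$}{
Run Impute on the sensor containing $a$, with $f(y)=y_a\one\{y\in Q\}$.\\
Use accuracy $\eps^2$ to get $z_{t,a}$, and accuracy $\eps$ to get $z'_{t,a}$.\\
If this sensor is known to be uncensored, let $z'_{t,a}$ be the reading itself.}
Set $(\wh R_k)_{aa'}=\frac1{T-k}\sum_{t\le T-k}z_{t+k,a}z'_{t,a'}$ for $0\le k\le\sqrt T$.\\
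If $a,a'$ share a sensor, replace $(\wh R_0)_{aa'}$ by the time average of Impute with $f(y)=y_ay_{a'}\one\{y\in Q\}$ and accuracy $\eps$.
\caption{Autocovariances from censored outputs}\label{alg:main}
\end{algorithm}

Each $\phi*f$ here has a closed form in $\exp$ and $\mathrm{erf}$. Each call draws $O((2\bar s)^{2b}\eps^{-12})$ points, so the running time is polynomial. We will use $T^{-1/2}\le\eps^4$, $L/T\le\eps^4$ and $T-k\ge T/2$.

\paragraph{Setup.} Enlarge $\mF_t$ by the algorithm's random points for times before $t$. Given $\mF_t$, the mean $m_{t,i}$ and the set $S_{t,i}$ are fixed and $e_{t,i}$ is standard Gaussian. So Theorem \ref{thm:impute} applies conditionally. We use it with $\alpha/2$ in place of $\alpha$, and with $M=\bar s(2\bar s)^{b/2}$. Note that $s\le M$ and $M^2\le s^{b+2}\eps^{-o(1)}$.

By the Gaussian tail bound, $\PP[y_{t,i}\notin Q]\le2b\eps^8$. By Markov's inequality, the event $\mN(m_{t,i},I;Q)<1-\alpha/2$ has probability at most $c\eps^8$. Together with Assumption \ref{ass:survival}, this shows that the expected number of steps with $\mN(m_{t,i},I;S_{t,i}\cap Q)<\alpha/2$ is at most $c\eps^4T$. Let $\beta_{t,i}(\eta)$ be the right side of \eqref{eq:bias} for sensor $i$ at time $t$. For $\eta\in\{\eps,\eps^2\}$ we obtain
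\begin{align}\label{eq:beta}
\Big(\frac1T\sum_{t\le T}\Ex\,\beta_{t,i}(\eta)^2\Big)^{1/2}\le M\eta^{1-o(1)}+cM\eps^2\le M\eta^{1-o(1)} .
\end{align}

Let $a$ belong to sensor $i$ and $a'$ to sensor $j$. Assume for now that $k\ge1$ or $i\ne j$, and that $z'$ is imputed. Write $u_t=(y_{t+k})_a$ and $v_t=(y_t)_{a'}$, and let $\bar u_t,\bar v_t$ be these values multiplied by the indicator that their sensor's reading is in $Q$. Abbreviate $z_t=z_{t+k,a}$ and $z'_t=z'_{t,a'}$, and let $\avg$ be the average over $t\le T-k$. Then
\[
z_tz'_t-u_tv_t=\underbrace{(z_t-\bar u_t)z'_t}_{X_t}+\underbrace{u_t(z'_t-\bar v_t)}_{Y_t}+(\bar u_t-u_t)z'_t+u_t(\bar v_t-v_t).
\]
By Cauchy--Schwarz, $\|\bar u_t-u_t\|_2$ and $\|\bar v_t-v_t\|_2$ are at most $cs\eps^2$. By \eqref{eq:var}, $\|z'_t\|_2\le cM/\eps$. So the last two terms have expected absolute value at most $cM^2\eps$.

\paragraph{The later reading.} If $k\ge1$, then $z'_t$ is $\mF_{t+k}$-measurable. If $k=0$ and $i\ne j$, the two sensors have independent noise. In both cases $z_t-\bar u_t$ and $z'_t$ are independent given $\mF_{t+k}$. Cauchy--Schwarz and \eqref{eq:beta} give
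\[
\avg\Ex\big|\Ex[X_t\mid\mF_{t+k}]\big|\le M\eps^{2-o(1)}\cdot cM/\eps\le M^2\eps^{1-o(1)} .
\]
By \eqref{eq:var}, $\Ex X_t^2\le cM^4\eps^{-6}$. The variables $X_t-\Ex[X_t\mid\mF_{t+k}]$ are martingale differences, so their average has $L^2$ norm at most $cM^2\eps^{-3}/\sqrt T\le cM^2\eps$.

\paragraph{The earlier reading.} Unrolling \eqref{eq:lds} writes $u_t$ as $\mu_t=(CA^kx_t)_a$ plus a fixed linear function of $w_t,\dots,w_{t+k}$. These noise vectors are jointly independent of $\mF_t$. Regressing that linear function on $e_{t,j}$ gives
\[
u_t=\mu_t+h^\top e_{t,j}+\zeta_t,\qquad\Ex\mu_t^2+\|h\|^2+\Ex\zeta_t^2\le s^2 .
\]
Here $h$ is deterministic, and $\zeta_t$ is centered and independent of $(\mF_t,e_{t,j},z'_t)$. Both parts of \eqref{eq:bias} now give $|\Ex[Y_t\mid\mF_t]|\le(|\mu_t|+s)\beta_{t,j}(\eps)$. By \eqref{eq:beta},
\[
\avg\Ex\big|\Ex[Y_t\mid\mF_t]\big|\le sM\eps^{1-o(1)} .
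\]
The same decomposition and \eqref{eq:var} give $\Ex Y_t^2\le cs^2M^2/\eps^2$. Since $Y_t$ is $\mF_{t+k+1}$-measurable, the variables $Y_t-\Ex[Y_t\mid\mF_t]$ are orthogonal when their times differ by more than $k$. Their average thus has $L^2$ norm at most
\[
\frac{csM}\eps\sqrt{\frac{2k+1}T}\le\frac{csM}{\eps\,T^{1/4}}\le csM\eps .
\]
Adding all the bounds gives error $M^2\eps^{1-o(1)}\le s^{b+2}\eps^{1-o(1)}$.

\paragraph{The remaining cases.} If $k=0$ and $i=j$, the imputed function has $\|f\|_{L^2}\le M^2$. Restricting to $Q$ costs $cs^2\eps^4$, the conditional bias costs $M^2\eps^{1-o(1)}$ as in \eqref{eq:beta}, and the martingale part costs $cM^2/(\eps\sqrt T)$.

If sensor $j$ is uncensored, then $z'_t=v_t$ and $z_tv_t-u_tv_t=X_t+(\bar u_t-u_t)v_t$. In the bounds for these two terms, $\|z'_t\|_2\le cM/\eps$ is replaced by $\|v_t\|_2\le s$. The error becomes $sM\eps^{2-o(1)}$.\qed

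\section{Hiding a Correlation: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\paragraph{The systems.} With superscripts denoting coordinates, consider
\begin{gather*}
x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=w^2_t,\qquad x^3_{t+1}=\theta x^1_t+\sqrt{1-\theta^2}\,x^2_t,\\
y^1_t=x^1_t+w^3_t,\qquad y^2_t=x^3_t+w^4_t .
\end{gather*}
We compare this system with the one at $\theta=0$. \emph{Round} $t$ consists of the means $(m_1,m_2)=(x^1_t,x^3_{t+1})$ and the noises $(e_1,e_2)=(w^3_t,w^4_{t+1})$. The rounds are i.i.d., and the means are standard Gaussians with correlation $\theta=(R_1)_{21}$. Both means are functions of $x_t$. So the first set of a round may depend on $(m_1,m_2)$, and the second may also depend on the first set and on $e_1$. The learner's data is a function of the observations in $T+1$ rounds.

Let $\He_j$ be the Hermite polynomials, normalized by $\Ex\,\He_j^2=j!$. Mehler's formula says that the density of $(m_1,m_2)$ relative to $\theta=0$ is
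\[
\mM=\sum_{j\ge0}\kappa_j\He_j(m_1)\He_j(m_2),\qquad\kappa_j=\theta^j/j! .
\]
The terms with $j\ge4$ sum to $O(\theta^4)$ in $L^2$. Gaussian hypercontractivity, $\|\He_j\|_r\le(r-1)^{j/2}\sqrt{j!}$, gives $\|\mM-1\|_r=O_r(\theta)$ for every fixed $r\ge2$ as $\theta\to0$.

\subsection{One Frame}

Let $m,e\sim\mN(0,1)$ and $u\sim\mathrm{Unif}[-1,1]$ be independent. Center a frame at $\xi=m-u$, so that $S=[\xi-1,\xi+1]$. For every $u\in[-1,1]$ the survival probability is at least $\PP[0\le e\le2]>0.4$. Let $O$ be the observation: the center $\xi$, and the reading $m+e$ if it lies in $S$. The next lemma constructs a signed reweighting that changes the law of $m$ in a prescribed way, but barely changes the law of $O$.

\begin{lemma}\label{lem:hide}
For $j\in\{1,2,3\}$ and $\eta\le1/20$ there is a function $\psi_j(m,u)$ such that $\Ex[\psi_j\mid m]=\He_j(m)$ and, for every fixed $r\ge2$,
\[
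\Big\|\sup_u|\psi_j(m,u)|\Big\|_r\le\eta^{-1-o(1)},\qquad\big\|\Ex[\psi_j\mid O]\big\|_r\le\eta^{1-o(1)} .
\]
The constant in $o(1)$ depends only on $r$.
\end{lemma}

We need an approximation claim, proved in Appendix \ref{app:moment}. Functions on $[-1,1]$ are extended by zero in convolutions, and $\|V\|_{C^1}=\sup_{[-1,1]}(|V|+|V'|)$.

\begin{claim}\label{cl:moment}
Let $n\ge2$ be even. There is a linear map that takes a real number $Z$ and an entire function $W$, real on $\R$, to a smooth function $V$ on $[-1,1]$ with $V(\pm1)=0$ and $\int V=Z$. It uses only the first $n$ Taylor coefficients of $W$ at $0$. If $|Z|\le1$, and $|W|\le1$ on the complex disk of radius $\sqrt n$ around $0$, then
\[
\|V\|_{C^1}\le c^nn^{n/2},\qquad\|V*\phi-W\|_{C^1}\le c^nn^{-n/2}.
\]
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $n$ be the least positive even integer with $n^{n/2}\ge1/\eta$. All integrals in $u$ are over $[-1,1]$. Define
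\begin{align*}
h_0(\xi,u)&=\tfrac12(\He_j\phi)(\xi+u),& f_0(\xi,v)&=\int h_0(\xi,u)\phi(v-u)\,du,\\
Z(\xi)&=-\tfrac12\int(\He_{j-1}\phi)(\xi+u)\,du,& W(\xi,v)&=-\int_0^vf_0(\xi+v-v',v')\,dv' .
\end{align*}
Since $(\He_{j-1}\phi)'=-\He_j\phi$, we have $Z'=\int h_0\,du$. The function $W$ is entire and solves the transport equation $(\partial_v-\partial_\xi)W=-f_0$.

Write $\Omega(\xi)=\phi(\xi)e^{c(n+\sqrt n|\xi|)}$, where $c$ may again change. For complex $\zeta$ we have $|\phi(\xi+\zeta)|\le\phi(\xi)e^{|\xi||\zeta|+|\zeta|^2/2}$. It follows that $|h_0|,|Z|,|Z'|\le\Omega(\xi)$, and that $|W|,|\partial_\xi W|\le\Omega(\xi)$ for complex $|v|\le\sqrt n$.

Let $V(\xi,\cdot)$ be the image of $(Z(\xi),W(\xi,\cdot))$ under Claim \ref{cl:moment}. By linearity, $\partial_\xi V$ is the image of $(Z',\partial_\xi W)$. Set
\[
h=h_0+(\partial_u-\partial_\xi)V,\qquad\psi_j(m,u)=2h(m-u,u)/\phi(m).
\]
The claim gives $|h|\le n^{n/2}\Omega(\xi)$. Since $V$ vanishes at $u=\pm1$, we have three identities:
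\begin{align}
\int h(m-u,u)\,du&=(\He_j\phi)(m)+\big[V(m-u,u)\big]_{u=-1}^{u=1}=(\He_j\phi)(m),\label{eq:id1}\\
\int h(\xi,u)\,du&=Z'(\xi)-Z'(\xi)=0,\label{eq:id2}\\
f(\xi,v):=\int h(\xi,u)\phi(v-u)\,du&=f_0+(\partial_v-\partial_\xi)(V*\phi)=(\partial_v-\partial_\xi)(V*\phi-W).\label{eq:id3}
\end{align}
Identity \eqref{eq:id1} says that $\Ex[\psi_j\mid m]=\He_j(m)$. By \eqref{eq:id3} and the claim, $|f(\xi,v)|\le n^{-n/2}\Omega(\xi)$ for $v\in[-1,1]$.

The pair $(\xi,u)$ has density $\phi(\xi+u)/2$, and reweighting by $\psi_j$ turns this density into $h$. Under the reweighted measure, the outcome ``center $\xi$, reading $\xi+v$'' has density $f(\xi,v)$. By \eqref{eq:id2}, the outcome ``center $\xi$, censored'' has density $-\int_{-1}^1f(\xi,v)\,dv$. Under the original measure, both densities are at least $\phi(\xi)e^{-|\xi|}/c$. Taking ratios and using $|\xi-m|\le1$,
\[
\big|\Ex[\psi_j\mid O]\big|\le n^{-n/2}e^{c(n+\sqrt n|m|)},\qquad\sup_u|\psi_j|\le n^{n/2}e^{c(n+\sqrt n|m|)} .
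\]
The exponential factor has $L^r$ norm $e^{O_r(n)}=\eta^{-o(1)}$, and $1/\eta\le n^{n/2}\le\eta^{-1-o(1)}$.
\end{proof}

\subsection{Two Frames}

In the instance with $\theta=0$, the two frames of a round have independent uniform offsets $u_1,u_2$. A round is then two independent copies of the experiment above, with observations $O_1,O_2$. All expectations and norms below refer to this law. It remains to choose the offsets in the other instance.

Let $\delta=\gamma/7$. Take $\psi_j(m_1,u_1)$ from Lemma \ref{lem:hide} with $\eta=\theta^{1-\delta}$, and $\psi'_j(m_2,u_2)$ with $\eta=\theta^{2-2\delta}$. Put $\rho_j=\Ex[\psi_j\mid O_1]$ and $\rho'_j=\Ex[\psi'_j\mid O_2]$. With all sums over $j=1,2,3$, define
\begin{align*}
\Lambda_0&=1+\textstyle\sum_j\kappa_j\He_j(m_1)\He_j(m_2),\\
\Lambda_1&=1+\textstyle\sum_j\kappa_j\psi_j\He_j(m_2),\\
\Lambda_2&=\Lambda_1+\textstyle\sum_j\kappa_j\rho_j\big(\psi'_j-\He_j(m_2)\big).
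\end{align*}
Averaging $\Lambda_2$ over $u_2$ gives $\Lambda_1$, and averaging $\Lambda_1$ over $u_1$ gives $\Lambda_0$. The two copies are independent, so the terms containing $\He_j(m_2)$ cancel when we condition on the observations:
\begin{align}\label{eq:cancel}
\big\|\Ex[\Lambda_2\mid O_1,O_2]-1\big\|_2=\Big\|\sum_j\kappa_j\rho_j\rho'_j\Big\|_2\le\theta^{4-3\delta-o(1)} .
\end{align}

\paragraph{The censoring rule.} Let $\mE_1=\{\sup_{u_1}|\Lambda_1-1|\le1/2\}$ and $\mE_2=\{\sup_{u_2}|\Lambda_2-1|\le1/2\}$. The first event is determined by $(m_1,m_2)$, and the second by $(m_1,m_2,u_1,e_1)$. On $\mE_1$, draw $u_1$ with density $\Lambda_1/\Lambda_0$ relative to the uniform law. On $\mE_2$, draw $u_2$ with relative density $\Lambda_2/\Lambda_1$. Outside its event, draw each offset uniformly. These are probability densities bounded by $3$. The first does not use $e_1$ and neither uses $e_2$, so the rule is allowed by the model.

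\paragraph{Bound on the divergence.} By Lemma \ref{lem:hide} and H\"older's inequality, the two suprema defining $\mE_1$ and $\mE_2$ have $L^r$ norm at most
\[
\theta^{1-o(1)}\big(\theta^{-(1-\delta)}+\theta^{1-\delta}\theta^{-(2-2\delta)}\big)=\theta^{\delta-o(1)} .
\]
Markov's inequality with $r=17/\delta$ shows that $\mE=\mE_1\cap\mE_2$ fails with probability at most $\theta^{16}$, for small $\theta$.

Let $\Lambda$ be the true likelihood ratio of a round, which is $\mM$ times the two relative densities. Always $\Lambda\le9\mM$. On $\mE$ we have $\Lambda=\mM\Lambda_2/\Lambda_0$, and so $|\Lambda-\Lambda_2|\le3|\mM-\Lambda_0|$. Therefore
\[
\|\Lambda-\Lambda_2\|_2\le3\|\mM-\Lambda_0\|_2+\big(9\|\mM\|_4+\|\Lambda_2\|_4\big)\PP[\mE^c]^{1/4}=O(\theta^4).
\]
Combining this with \eqref{eq:cancel}, the two laws of $(O_1,O_2)$ have divergence
\[
\chi^2=\big\|\Ex[\Lambda\mid O_1,O_2]-1\big\|_2^2\le\theta^{8-6\delta-o(1)} .
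\]
The Kullback--Leibler divergence over $T+1$ rounds is at most $(T+1)\chi^2$. For $T\le\theta^{-8+7\delta}$ this tends to zero with $\theta$, and Pinsker's inequality gives the first part of the theorem.

\paragraph{An uncensored first sensor.} Take $O_1=m_1+e_1$ and $\psi_j=\He_j(m_1)$, so that $\psi_j$ and $\rho_j$ have bounded $L^r$ norms. Take $\psi'_j$ with $\eta=\theta^{1-\delta}$. The suprema again have norm at most $\theta^{\delta-o(1)}$, and the right side of \eqref{eq:cancel} becomes $\theta^{2-\delta-o(1)}$. The same argument gives $\chi^2\le\theta^{4-2\delta-o(1)}$.\qed

\section{Conclusion and Future Work}

Linear systems with a hidden state can be learned in polynomial time from adaptively censored sensors of bounded dimension. The optimal error for their autocovariances is $T^{-1/8+o(1)}$. Several questions remain.
\begin{itemize}
\item Theorem \ref{thm:main} uses the noise level of each sensor. What is the optimal exponent when it is unknown?
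\item The censoring rules in our lower bounds look at the hidden state. Can one learn faster, in polynomial time, if the sets depend only on what the learner has seen?
\item We do not claim that the exponent in parts (a) and (b) of Corollary \ref{cor:params} is optimal under their extra structure. Our bounds also grow with $s$, unlike those of \citet{plevrakis} for a visible state. Removing this dependence would be a step towards marginally stable systems.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Allik et~al.(2016)]{allik} B.~Allik, C.~Miller, M.~Piovoso, and R.~Zurakowski. The Tobit Kalman filter: an estimator for censored measurements. \emph{IEEE Trans. Control Systems Technology}, 2016.

\bibitem[Bakshi et~al.(2023)]{bakshi} A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau. A new approach to learning linear dynamical systems. \emph{STOC}, 2023.

\bibitem[Bhattacharyya et~al.(2025)]{bhattacharyya} A.~Bhattacharyya, C.~Daskalakis, T.~Gouleakis, and Y.~Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

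\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi} Yu.~Brudnyi and M.~Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya}, 1973.

\bibitem[Cai and Low(2011)]{cai} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.

\bibitem[Daskalakis et~al.(2018)]{dgtz18} C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS}, 2018.

\bibitem[Daskalakis et~al.(2019)]{dgtz19} C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Computationally and statistically efficient truncated regression. \emph{COLT}, 2019.

\bibitem[Daskalakis et~al.(2021)]{dktz} C.~Daskalakis, V.~Kontonis, C.~Tzamos, and M.~Zampetakis. A statistical Taylor theorem and extrapolation of truncated densities. \emph{COLT}, 2021.

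\bibitem[Demanet and Townsend(2019)]{demanet} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics}, 2019.

\bibitem[Ho and Kalman(1966)]{ho} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 1966.

\bibitem[Huang et~al.(2006)]{huang} J.~Huang, A.~Smola, A.~Gretton, K.~Borgwardt, and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. \emph{NeurIPS}, 2006.

\bibitem[Ingster and Suslina(2003)]{ingster} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kontonis et~al.(2019)]{ktz} V.~Kontonis, C.~Tzamos, and M.~Zampetakis. Efficient truncated statistics with unknown truncation. \emph{FOCS}, 2019.

\bibitem[Kouridakis et~al.(2026)]{kouridakis} A.~Kouridakis, A.~Mehrotra, A.~Kalavasis, and C.~Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

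\bibitem[Loh and Wainwright(2012)]{loh} P.-L. Loh and M.~Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics}, 2012.

\bibitem[Moitra and Saks(2013)]{moitra} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.

\bibitem[Oymak and Ozay(2019)]{oymak} S.~Oymak and N.~Ozay. Non-asymptotic identification of LTI systems from a single trajectory. \emph{American Control Conference}, 2019.

\bibitem[Park et~al.(2007)]{park} J.~W. Park, M.~Genton, and S.~Ghosh. Censored time series analysis with autoregressive moving average models. \emph{Canadian Journal of Statistics}, 2007.

\bibitem[Plevrakis(2021)]{plevrakis} O.~Plevrakis. Learning from censored and dependent data: the case of linear dynamics. \emph{COLT}, 2021. arXiv:2104.05087.

\bibitem[Ruwanpathirana et~al.(2026)]{ruwan} A.~K. Ruwanpathirana, H.~Tyagi, and S.~G.~W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.

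\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.

\bibitem[Singh(2021)]{singh} R.~Singh. Kernel ridge Riesz representers: generalization, mis-specification, and the counterfactual effective dimension. arXiv:2102.11076, 2021.

\bibitem[Tsiamis and Pappas(2019)]{tsiamis} A.~Tsiamis and G.~Pappas. Finite sample analysis of stochastic system identification. \emph{CDC}, 2019.

\bibitem[V\'ari-Kakas and Wiedmer(2026)]{vari} A.~V\'ari-Kakas and M.~Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

\bibitem[Zeger and Brookmeyer(1986)]{zeger} S.~Zeger and R.~Brookmeyer. Regression analysis with censored autocorrelated data. \emph{Journal of the American Statistical Association}, 1986.

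\bibitem[Zhang and Guo(2022)]{zhang} L.~Zhang and L.~Guo. Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation. arXiv:2207.02422, 2022.

\end{thebibliography}

\appendix

\section{Proof of Claim \ref{cl:moment}}\label{app:moment}

Write $W(v)/\phi(v)=\sum_j\omega_jv^j$. Under the hypotheses, Cauchy's estimate gives $|\omega_j|\le c^nn^{-j/2}$ for all $j$. We take $V(u)=e^{u^2/2}P(u)$ for a polynomial $P$. Then
\[
(V*\phi)(v)=\phi(v)\sum_{j\ge0}\frac{\mu_j(P)}{j!}v^j,\qquad\mu_j(P):=\int_{-1}^1P(u)u^j\,du .
\]

\paragraph{Matching $n$ coefficients.} Let $P_0$ be $1-u^2$ times a polynomial of degree less than $n$, chosen so that $\mu_j(P_0)=j!\,\omega_j$ for $j<n$. This is a linear system with Gram matrix $[\int(1-u^2)u^{j+l}du]_{j,l<n}$. Expanding in Legendre polynomials shows that the coefficients of a polynomial of degree less than $n$ are at most $c^n$ times its $L^2[-\frac12,\frac12]$ norm. So the Gram matrix has least eigenvalue at least $c^{-n}$.

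Since $|j!\,\omega_j|\le c^nn^{j/2}$ for $j<n$, the coefficients of $P_0$ are at most $c^nn^{n/2}$. In particular $|\mu_j(P_0)|\le c^nn^{j/2}$ holds for $j\ge n$ as well. Hence
\[
\Big|\int e^{u^2/2}P_0\,du\Big|\le\sum_{l\ge0}\frac{|\mu_{2l}(P_0)|}{2^ll!}\le c^ne^{n/2}.
\]

\paragraph{Matching the integral.} Let $P_1=\frac{d^n}{du^n}(1-u^2)^{n+1}$. It vanishes at $\pm1$, has $\mu_j(P_1)=0$ for $j<n$, and has coefficients at most $c^nn^n$. Since $n$ is even, the $n$-th derivative of $e^{u^2/2}$ is at least its value $(n-1)!!$ at zero. Integrating by parts $n$ times,
\[
\int e^{u^2/2}P_1\,du\ge(n-1)!!\int(1-u^2)^{n+1}du\ge c^{-n}n^{n/2}.
\]
So there is a unique $\kappa$ for which $P=P_0+\kappa P_1$ gives $\int V=Z$, and $|\kappa|\le c^nn^{-n/2}$.

The construction is linear in $(Z,\omega_0,\dots,\omega_{n-1})$. The polynomial $P$ has degree at most $n+2$ and coefficients at most $c^nn^{n/2}$, which bounds $\|V\|_{C^1}$. The power series of $(V*\phi-W)/\phi$ starts at degree $n$, and its $j$-th coefficient is at most $c^n(n^{n/2}/j!+n^{-j/2})$. Multiplying by $j+1$ and summing over $j\ge n$ gives $c^nn^{-n/2}$, which is the second bound.\qed

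\section{Proof of Theorem \ref{thm:dim}}

Start from the systems of Section \ref{sec:lower}, with the first sensor uncensored. Let $\ell$ be a large integer depending only on $K$, and put $\lambda=\sqrt{2\log\ell}$ and $n=\lfloor\log_{16}(1/\theta)\rfloor$. Append to the second sensor $n$ blocks $y^{(i)}=m^{(i)}+e^{(i)}\in\R^\ell$. The means $m^{(i)}\sim\mN(0,\lambda^4I)$ are new state coordinates, drawn afresh at every step. The dimensions and the scale $s$ are as claimed.

\paragraph{The sets.} For each block choose a bit $\sigma_i$ and a uniformly random standard basis vector $J_i$, and let $\xi_i=m^{(i)}-\sigma_i\lambda J_i$. Call the block \emph{quiet} if every coordinate of $y^{(i)}-\xi_i$ is at most $\lambda$. The observable set consists of the readings with at least $n/4$ quiet blocks. We give the learner all the $\xi_i$, which determine the set.

Given the means and these choices, the blocks are quiet independently, each with probability at least $\frac12(1-1/\lambda)\ge0.4$. For small $\theta$, Hoeffding's inequality makes the survival probability at least $0.4$.

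\paragraph{One block.} Let $P_\sigma$ be the law of $(\xi,v)$, where $v=y-\xi$, when the bit is $\sigma$. The signed measure $\nu=2P_1-P_0$ has total mass $1$ and total variation norm at most $3$. We claim that
\begin{align}\label{eq:quiet}
|\nu|(\text{quiet})\le4/\sqrt\lambda .
\end{align}
Under $P_0$, the vectors $\xi\sim\mN(0,\lambda^4I)$ and $v\sim\mN(0,I)$ are independent. Under $P_1$, replacing $\xi$ by an independent $\mN(0,\lambda^4I)$ vector changes the law by at most $1/\lambda$ in $L^1$. After this change, the density relative to $P_0$ agrees on the quiet event with
\[
\Gamma=\frac1\ell\sum_{j\le\ell}e^{\lambda v_j-\lambda^2/2}\,\one\{v_j\le\lambda\}.
\]
Under $P_0$, each summand has mean $1/2$ and second moment $e^{\lambda^2}\PP[\mN(0,1)\le-\lambda]\le\ell/\lambda$. So $\Ex|2\Gamma-1|\le2/\sqrt\lambda$, and \eqref{eq:quiet} follows.

\paragraph{The two instances.} At $\theta=0$ the bits are uniform, and we use this law as the reference. Let $\Psi=\prod_i(6\sigma_i-2)$. Then $\Ex\Psi=1$ and $|\Psi|\le4^n\le\theta^{-1/2}$. Reweighting by $\Psi$ turns the law of the blocks into $\nu^{\otimes n}$.

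In the other instance, put $\Lambda'=1+(\mM-1)\Psi$. If $|\mM-1|\le\sqrt\theta$, draw the bits with density $\Lambda'/\mM$ relative to uniform; this is nonnegative and averages to one. Otherwise draw them uniformly. The true likelihood ratio of a round differs from $\Lambda'$ in $L^1$ by at most
\[
(1+\theta^{-1/2})\,\Ex\big[|\mM-1|\,\one\{|\mM-1|>\sqrt\theta\}\big]=O(\theta^{K+1}),
\]
because $\|\mM-1\|_r=O_r(\theta)$ for every fixed $r$.

It remains to bound the image, under observation, of the signed measure with density $(\mM-1)\Psi$. The censoring event does not involve $m_2+e_2$, and $\Ex[\mM-1\mid m_1+e_1]=0$. So the image is zero on censored outcomes. On observed outcomes, a union bound over the set of quiet blocks bounds its norm by
\[
\Ex|\mM-1|\cdot2^n3^n(4/\sqrt\lambda)^{n/4}.
\]
This is $O(\theta^{K+1})$ once $\ell$ is large enough that $6(4/\sqrt\lambda)^{1/4}\le16^{-(K+1)}$. Summing over $T+1\le\theta^{-K}+1$ rounds gives total variation distance $O(\theta)$.\qed

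\section{Proof of Corollary \ref{cor:params}}\label{app:params}

By Isserlis' formula, two summands of $(\overline R_k)_{aa'}$ that are $l$ steps apart have covariance
\[
(R_l)_{aa}(R_l)_{a'a'}+(R_{k+l})_{aa'}(R_{k-l})_{aa'} .
\]
The absolute values sum over $l$ to at most $cs^4\tau$. So $(\overline R_k)_{aa'}$ has variance at most $cs^4\tau/T$, and Theorem \ref{thm:main} gives \eqref{eq:population}. By Markov's inequality, $T\ge\poly(h,q,s,\tau)\,\delta_0^{-8-\gamma}$ suffices for all entries of $\wh R_0,\dots,\wh R_h$ to be within $\delta_0$ of the truth, with probability $99\%$. We show that $\delta_0=\delta/\poly$ is enough in both parts.

(a) The Yule--Walker equations read $[A_1\cdots A_p]=[R_1\cdots R_p]\,\Pi^{-1}$, where $\Pi=[R_{l'-l}]_{l,l'=1}^p$ and $R_{-k}=R_k^\top$. The spectral density of the process is $\mathcal A(z)^{-1}\mathcal A(z)^{-*}$ on $|z|=1$, with $\mathcal A(z)=I-\sum_lA_lz^l$. Hence $\Pi\succeq(1+\sum_l\|A_l\|)^{-2}I$. Substituting the estimates therefore magnifies $\delta_0$ by only a polynomial factor.

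(b) We follow \citet{ho}. For $k\ge1$ we have $R_k=CA^{k-1}G$, with $G=\Ex[x_{t+1}y_t^\top]$. Let $\mathcal O$ stack $C,CA,\dots,CA^{d-1}$, and let $\mathcal C=[G\ AG\cdots A^{d-1}G]$. Then $H=\mathcal O\mathcal C$ and $H^+:=[R_{l+l'}]_{l,l'=1}^d=\mathcal OA\mathcal C$.

Let $U,V$ hold the top $d$ left and right singular vectors of $\wh H$. If $\|\wh H-H\|\le\sigma/4$, Weyl's inequality shows that $U^\top\wh HV$ and $U^\top HV$ have least singular value at least $\sigma/2$. So $P=U^\top\mathcal O$ is invertible, and
\[
PAP^{-1}=U^\top H^+V(U^\top HV)^{-1},\qquad CP^{-1}=[R_1\cdots R_d]\,V(U^\top HV)^{-1}.
\]
Substituting the estimates on the right sides changes them by at most $\poly(d,q,s,1/\sigma)\,\delta_0$.\qed

\section{Proof of Proposition \ref{prop:core}}\label{app:core}

We use the main theorem of \citet{dgtz18}. Given an oracle for a set of constant mass under $\mN(\mu,\Sigma)$ in $\R^n$, and $\widetilde O(n^2/\delta_0^2)$ independent samples truncated to it, their polynomial-time algorithm finds $\wh\Sigma$ with $\|I-\Sigma^{-1/2}\wh\Sigma\Sigma^{-1/2}\|_F\le\delta_0$, with probability $99\%$. As in \citet{bhattacharyya}, we apply it to pairs of sensors.

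Fix $i,j,k$ and let $\zeta_t=(y_{t+k,i},y_{t,j})$, keeping only one copy if $k=0$ and $i=j$. Discard all readings outside the cores. Then $\zeta_t$ is retained exactly when it lies in a fixed set of mass at least $\alpha$.

Let $\Sigma$ be the covariance of $\zeta_t$. If $k=0$, then $\Sigma\succeq I$. If $k\ge1$ and $(v,v')$ is a unit vector, then $(v,v')^\top\zeta_t$ has standard deviation at least $\|v\|$, because of the noise at time $t+k$. By the triangle inequality, it is also at least $\|v'\|-s\sqrt q\,\|v\|$. So $\Sigma\succeq I/(16s^2q)$ in all cases.

Take $N$ of the vectors $\zeta_t$, spaced $h+g$ steps apart, and whiten each by $\Sigma^{-1/2}$. Their joint covariance is $I+E$, with $\|E\|_F\le cNq^2s^4e^{-g/\tau}$. If $\|E\|_F\le1/2$, the Gaussian formula for the Kullback--Leibler divergence and Pinsker's inequality put them within $\|E\|_F$ of independent vectors in total variation. A gap $g=O(\tau\log(2Nqs(h+1)))$ makes this at most $10^{-3}/(q^2(h+1))$.

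Split the vectors into $O(\log(2q(h+1)))$ batches of size $\widetilde O(q^2s^4/\delta^2)$. For independent vectors, each batch retains an $\alpha/2$ fraction with probability $99\%$. Run the cited algorithm on each batch with $\delta_0=\delta/s^2$, which gives entrywise error at most $\delta$ when it succeeds. Entrywise medians and a union bound over $i,j,k$ finish the proof.\qed

\end{document}
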